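# KV Cache Eviction at Decode Time Is $\Sigma_2^p$-Complete, Even to Approximate

Claude

*Autonomous unpublished manuscript*

## Abstract

An evicted KV cache must answer queries that were unknown when its entries were dropped. Geh et al. showed that eviction is NP-complete for a single known query, and remarked that the decode time problem is harder. We determine how much harder it is when future queries range over a Euclidean ball. We show that (1) the problem is complete for $\Sigma_2^p$, the second level of the polynomial hierarchy; (2) for every $\delta>0$, it is $\Sigma_2^p$-hard to distinguish caches in which $n^\delta$ of the $n$ entries give vanishing error from caches in which evicting more than $n^\delta$ entries gives almost the largest possible error; and (3) with arbitrary correction weights, the smallest cache size remains $\Sigma_2^p$-hard to approximate within a polynomial factor. The hard caches have values in $\{0,1\}$ and keys with $O(\log n)$ bits per coordinate. Unless the hierarchy collapses, even an algorithm with a SAT oracle cannot guarantee useful eviction on every highly compressible cache.

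## 1 Introduction

KV cache eviction saves memory by permanently discarding entries of an attention head. Geh, Chen, Israel, Grover and Van den Broeck [1] formalized the choice of entries as the problem KVEviction and showed that it is NP-complete. Closely related results appear in [2, 3]. All three proofs reduce from Partition and concern one query, known at eviction time. Once the values are scaled to $[0,1]$, they separate zero error from an error that can be exponentially small.

This leaves two possibilities open. Eviction might become easy with a generous tolerance or budget. Failing that, it might be handed to a SAT or integer programming solver, as is done for a single query in [2].

We rule out both for the decode time problem, in which one kept set must serve every query in a ball. Radius zero gives the setting of [1], and a ball centered at the origin gives the attention coreset problem of [4]. Our contributions are the following:

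1. **Decode time eviction is $\Sigma_2^p$-complete**, at every fixed compression ratio (Section 3).
2. **The hardness gap is nearly maximal in size and error at once:** $n^\delta$ against $n-n^\delta$ entries, and error $n^{-c}$ against $1-n^{-c}$ (Section 3).
3. **Correction does not remove the hardness.** This covers every reweighting of the kept entries, including the importance weights of [1] (Section 4).
4. **The error gap is optimal up to the exponent $c$**, since a slightly wider gap puts the problem in NP (Section 5).

## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$. The class $\Sigma_2^p=\mathsf{NP}^{\mathsf{NP}}$ has as a complete problem the truth of sentences $\exists x\,\forall y\,\varphi(x,y)$ with $\varphi$ a Boolean formula [13]. We call these *$\exists\forall$ sentences*.

**Attention.** A cache has keys $\mathbf k_1,\dots,\mathbf k_n\in\mathbb Q^d$ and rational values $v_1,\dots,v_n\in[0,1]$. Hardness for scalar values implies hardness for vector values by padding with zeros. At a query $\mathbf q$, entry $i$ has *score* $\mathbf k_i\cdot\mathbf q$ and *mass* $e^{\mathbf k_i\cdot\mathbf q}$.

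**Eviction and correction.** For a nonzero $\mathbf w\in\mathbb R^n_{\ge0}$, let
$$o_{\mathbf w}(\mathbf q)=\frac{\sum_i w_ie^{\mathbf k_i\cdot\mathbf q}v_i}{\sum_i w_ie^{\mathbf k_i\cdot\mathbf q}}.$$
The full output $o$ has all weights equal to one. Keeping a nonempty set $I$ corresponds to the indicator vector of $I$, and we write $o_I$. General weights model correction. The error on a set $\mathcal Q$ of queries is
$$\operatorname{err}_{\mathcal Q}(\mathbf w)=\sup_{\mathbf q\in\mathcal Q}|o_{\mathbf w}(\mathbf q)-o(\mathbf q)|\le1 .$$
We consider only the entries present at eviction time. We will use the elementary fact that moving every score by at most $\zeta\le1/100$ moves $o_{\mathbf w}$ by at most $e^{2\zeta}-1\le3\zeta$. Appendix A discusses related work.

## 3 Decode Time Eviction is Harder

We state the problem with two tolerances, so that no exact comparison of transcendental numbers is needed.

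> **Problem 1 (DecodeEviction).**
>
> **Input.** A cache, a closed ball $\mathcal Q$ with rational center and radius, a budget $k\in[n]$, and rationals $0\le\varepsilon<\varepsilon'\le1$.
>
> **Output.** Yes if some $I$ with $|I|=k$ has $\operatorname{err}_{\mathcal Q}(I)\le\varepsilon$. No if every such $I$ has $\operatorname{err}_{\mathcal Q}(I)\ge\varepsilon'$.

The reduction passes through a variant of Umans's succinct set cover problem [7].

> **Problem 2 (TermCover).**
>
> **Input.** A 3CNF formula $\Phi$ and terms (conjunctions of literals) $C_1,\dots,C_N$.
>
> **Output.** The smallest size of a *cover*: a set of terms such that every satisfying assignment of $\Phi$ satisfies one of them.

Let $\mathcal B$ be the unit ball of $\mathbb R^d$. Let $\mathcal B^\circ\subset\mathcal B$ be the ball of radius $n^{-2}$ around $(\frac n{n+1},0,\dots,0)$, whose center can be read as the eviction time query.

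**Theorem 1.** *DecodeEviction is $\Sigma_2^p$-complete. Moreover, for every $\delta\in(0,1/2)$ there are $c>0$ and a deterministic polynomial-time reduction with the following properties. It maps an $\exists\forall$ sentence $\psi$ to an $n$-entry cache and an integer $k_0\le n^\delta$. The values lie in $\{0,1\}$, and the key coordinates have $O(\log n)$ bits.*

* *(a) If $\psi$ is true, then for every integer $k\in[k_0,n]$ some $I$ with $|I|=k$ has $\operatorname{err}_{\mathcal B}(I)\le n^{-c}$.*
* *(b) If $\psi$ is false, then every $I$ with $|I|<n-n^\delta$ has $\operatorname{err}_{\mathcal B^\circ}(I)\ge1-n^{-c}$.*

*One can also require $d\le n^\delta$, if $n-n^\delta$ is replaced by $n^{1-\delta}$ in (b).*

Hardness therefore holds for every query set between $\mathcal B^\circ$ and $\mathcal B$, and for $k=\lfloor rn\rfloor$ with any fixed $r\in(0,1)$. For every fixed tolerance in $(0,1)$, the size of the smallest attention coreset is $\Sigma_2^p$-hard to approximate within $n^{1-2\delta}$.

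*Proof sketch.* A query encodes an assignment to $\Phi$, and the cache contains one *selector* of value 0 for each term. A group of *detectors* of value 1 has large total mass when the assignment satisfies $\Phi$. A kept selector must then outweigh them, so the kept selectors must form a cover.

Queries are real vectors, so the cache itself has to reject invalid encodings. *Wall* entries enforce linear constraints, and a variance test keeps the detectors light on fractional assignments. Further queries force the detectors to be kept.

Finally, almost all entries are *ballast*. Ballast is unnecessary when few selectors are kept. When many are kept, their combined mass distorts the output at certain queries, and all of the ballast is needed to offset it. The full reduction is in Appendix B, and membership is in Appendix C. ∎

## 4 Correction Does Not Remove the Hardness

The estimator of [1] samples entries and reweights them at decode time. On the evicted part of the cache, it computes $o_{\mathbf w}$ for a sparse random $\mathbf w$, whatever the proposal and temperature. Let **CorrectedEviction** be Problem 1 with sets of size $k$ replaced by weight vectors with at most $k$ nonzero coordinates.

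**Theorem 2.** *CorrectedEviction is $\Sigma_2^p$-complete. In both versions of the reduction of Theorem 1, if $\psi$ is false, then every $\mathbf w$ with at most $n^ck_0$ nonzero coordinates has $\operatorname{err}_{\mathcal B^\circ}(\mathbf w)\ge1-n^{-c}$.*

The weights here are arbitrary nonnegative reals, whereas Theorem 1(a) uses no correction.

**Corollary 3.** *Unless the polynomial hierarchy collapses, no randomized polynomial-time algorithm with an NP oracle does the following. Given a cache and $k_0$ satisfying the conclusion of Theorem 1(a), it achieves error at most $1-2n^{-c}$ on $\mathcal B^\circ$ with probability $2/3$, using either fewer than $n-n^\delta$ unweighted entries or at most $n^ck_0$ weighted entries.*

*Proof.* One further oracle call distinguishes error at most $1-2n^{-c}$ from error at least $1-n^{-c}$ (Appendix C). Such an algorithm would therefore give $\Sigma_2^p\subseteq\mathsf{BPP}^{\mathsf{NP}}$, which collapses the hierarchy. ∎

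## 5 How Wide Can the Error Gap Be?

The detectors act through a sum of many small masses. When the error is extremely close to one, only the largest scores matter, and the problem drops to the first level.

**Proposition 4.** *For values in $\{0,1\}$, DecodeEviction with $\varepsilon=1/2$ and $\varepsilon'=1-1/(10n^2)$ is in NP.*

The proof is in Appendix C. Hence Theorem 1 cannot hold with $c>2$ unless $\Sigma_2^p=\mathsf{NP}$.

## 6 Conclusion

Requiring an evicted cache to serve unknown queries raises the complexity of eviction from NP to $\Sigma_2^p$. It stays there when almost no compression and almost no accuracy are requested. With correction, it stays there under a polynomial increase of the budget. Algorithms that compete with the best eviction will therefore need assumptions on the cache or a weaker notion of error.

## A Related Work

The closest results are the single-query NP-hardness theorems of [1, 2, 3]. Shi and Gu [2] also deduce that the optimal error has no multiplicative approximation. Work on attention coresets [4, 5] bounds the size needed in the worst case over caches, while we ask for the size needed by a given cache. Haverbeck et al. [6] prove fine-grained lower bounds on evaluating attention. Their use of dummy keys as a threshold resembles our sinks. Outside attention, checking a $k$-means coreset is coNP-hard [11], and some subnetwork selection problems are $\Sigma_2^p$-complete [12]. We know of no earlier hardness result beyond NP for KV eviction.

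Two ideas in the proof are borrowed. Creating a $\Sigma_2^p$ gap by list recovery is due to Umans [7] (see also [8]). Lemma 5 is a version of his argument, proved here for the parameters we need. Replacing $zz^\top$ by a matrix variable and testing it with a code is used in [9, 10]. Lemma 6 adapts that idea to approximately tight linear inequalities.

## B Hardness

We prove the hardness claims of Theorems 1 and 2 together. By padding, write $\psi=\exists x\in\{0,1\}^m\,\forall y\in\{0,1\}^m\,\varphi(x,y)$, where $\varphi$ has size at most $m$ and $m$ exceeds a sufficiently large constant.

### B.1 A gap for TermCover

**Lemma 5.** *Given $\psi$ and an integer $b\ge0$, one can construct in time $\operatorname{poly}(m,2^b)$ a 3CNF $\Phi$ with $\operatorname{poly}(m)$ clauses on $p=\operatorname{poly}(m)+b$ variables, $N$ terms each on distinct variables, and an integer $s$ with $2^b\le s<N$, such that:*

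1. *If $\psi$ is true, there is a cover of size $s$.*
2. *If $\psi$ is false, then for every set of at most $m^4s$ terms, some satisfying assignment of $\Phi$ satisfies a term but satisfies no term in the set.*

*Proof.* Take a prime $f\in(2m^6,4m^6]$ and let $U=[m]\times\mathbb F_f^2$. The *graph* of a string $x\in\{0,1\}^i$, for $i\in[m]$, is
$$\Big\{\Big(i,\,a,\,\sum_{j\le i}x_ja^{j-1}\Big):a\in\mathbb F_f\Big\}.$$
Graphs of distinct strings share fewer than $m$ points. For $x\in\{0,1\}^m$, let $U_x$ be the union of the graphs of its nonempty prefixes, so $|U_x|=mf$.

Let $S\subseteq U$ have $|S|\le m^5f$. Any $t=2m^5$ distinct graphs cover at least $tf-\binom t2m>m^5f$ points, so $S$ contains fewer than $t$ graphs. We can thus list all $x$ with $U_x\subseteq S$ in polynomial time, by extending prefixes one bit at a time.

Call $S$ *refutable* if $|S|\le m^5f$ and every $x$ with $U_x\subseteq S$ has a $y$ with $\varphi(x,y)$ false. This is an NP property. The Cook–Levin theorem gives a 3CNF $\Phi$ such that an assignment to variables $(z_\iota)_{\iota\in U}$ extends to a satisfying assignment exactly when $\{\iota:z_\iota=0\}$ is refutable.

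Add $b$ unconstrained variables, called the *pad*. For each $\iota\in U$ and $j\in\{0,1\}^b$, take the term "$z_\iota=1$ and the pad equals $j$". Set $s=2^bmf$.

If $x$ witnesses $\psi$, no refutable set contains $U_x$. The $s$ terms with $\iota\in U_x$ then form a cover.

If $\psi$ is false, every set of size at most $m^5f$ is refutable. Given at most $m^4s$ terms, some pad $j$ occurs in at most $m^5f$ of them. Let $S$ be the set of their indices $\iota$, and note that $S\ne U$. A satisfying assignment with pad $j$ and with $z_\iota=0$ exactly on $S$ proves part 2. ∎

### B.2 Recognizing Boolean queries

We use three standard facts.

* **Limited independence** [14]. One can construct in time $\operatorname{poly}(p)$ a multiset $\mathcal A\subseteq\{\pm1\}^p$ on which any 8 coordinates are uniformly distributed.
* **Bonami's lemma** [15, Ch. 9]. A polynomial $Q$ of degree at most 2 in uniform signs has $\mathbb EQ^4\le81(\mathbb EQ^2)^2$. These moments are unchanged on $\mathcal A$, so the Paley–Zygmund inequality gives
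$$\Pr_{a\in\mathcal A}\big[Q(a)^2\ge\tfrac14\mathbb EQ^2\big]\ge\tfrac1{144}.\tag{1}$$
* **Expander walks** [16, §3]. There is a constant $C$ with the following property. Given a set $V$ with $|V|\ge2$ and $\ell\ge1$, one can list in time $\operatorname{poly}(|V|,2^\ell)$ a multiset of at least $2^\ell$ tuples in $V^\ell$, such that any subset of $V$ of density at least $1/576$ is avoided by at most a $2^{-\ell/C}$ fraction of the tuples.

**Lemma 6.** *Given $m$ and a 3CNF $\Phi$ on $p\ge8$ variables, let $\eta=1/(4000p^2)$. In time $\operatorname{poly}(m,p,|\Phi|)$ one can construct an integer $\Gamma\ge m^{19}$ and two families of linear forms in a real vector $\xi=(\mu,z_1,\dots,z_p,\dots)$: the walls, and the defects $Y_1,\dots,Y_M$, where $M\ge\Gamma$. Their coefficients are polynomially bounded. Call $\xi$ feasible if every wall is nonnegative at $\xi$. Then:*

1. *Feasible points have $0\le z_i\le\mu$ and $Y_g\ge0$ for all $i,g$. Every wall is at least 1 at some point $\xi^\circ$ with polynomially bounded coordinates.*
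2. *Every satisfying assignment $z$ extends to a feasible 0/1 point with $\mu=1$ at which $\Gamma$ defects vanish.*
3. *If $\xi$ is feasible, $\mu>0$, and more than $\Gamma/m^5$ defects are at most $\eta\mu$, then $\|z/\mu-z^*\|_1\le1/25$ for some satisfying assignment $z^*$.*

*Proof.* The remaining coordinates of $\xi$ are $Z_{ij}$ for $i<j$, and $u_{a,\sigma}$ for $a\in\mathcal A$ and integers $\sigma\in[-p,p]$. Extend $Z$ to a symmetric matrix with $Z_{ii}=z_i$, and put
$$D_{a,x}=a^\top Za-2x\,(a\cdot z)+x^2\mu .$$
Interpret a positive literal as $z_i$ and a negative literal as $\mu-z_i$. Repeat literals so that each clause has exactly three. The walls are:

* $z_i$ and $\mu-z_i$, for each $i$;
* the sum of the three literals minus $\mu$, for each clause;
* $D_{a,x}$, for each $a$ and each $x\in\frac1{10}\mathbb Z\cap[-p,p]$;
* $u_{a,\sigma}$, $\ \mu-\sum_{\sigma'}u_{a,\sigma'}$ and $4p^2(\mu-u_{a,\sigma})-D_{a,\sigma}$, for each $a,\sigma$.

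Give the integers $\sigma\in[-p,p]$ distinct Hadamard codewords $E(\sigma)$ of length $O(p)$. Any two differ in exactly half of the positions. For a position $i$ and a bit $\beta$, let
$$B_{a,i,\beta}=\mu-\sum_{\sigma:\,E(\sigma)_i=\beta}u_{a,\sigma}.$$
Apply the expander fact to the set $V$ of pairs $(a,i)$, with $\ell=\lceil\max(19,5C)\log_2m\rceil$, and let $\Gamma$ be the number of tuples. For each tuple $((a_1,i_1),\dots,(a_\ell,i_\ell))$ and each pattern $\beta\in\{0,1\}^\ell$, take the defect $\sum_jB_{a_j,i_j,\beta_j}$. Thus $M=2^\ell\Gamma$.

*Part 1.* The inequalities follow directly from the walls. Consider the point $\mu=1$, $z_i=1/2$, $Z_{ij}=1/4$ for $i\ne j$, and $u_{a,\sigma}=1/(8p)$. There $D_{a,x}=p/4+(a\cdot z-x)^2\in[p/4,5p^2/2]$, so every wall is at least $1/(8p)$. Multiply this point by $8p$.

*Part 2.* Take $Z=zz^\top$, and let $u_{a,\sigma}$ be 1 if $\sigma=a\cdot z$ and 0 otherwise. Then $D_{a,x}=(a\cdot z-x)^2\le4p^2$, and the point is feasible. For each tuple, the pattern $\beta_j=E(a_j\cdot z)_{i_j}$ has defect zero.

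*Part 3.* Scale so that $\mu=1$. Call $(a,i)$ *settled* if $B_{a,i,\beta}\le\eta$ for some $\beta$. This $\beta$ is unique, since $B_{a,i,0}+B_{a,i,1}\ge1$. So each tuple has at most one defect of size at most $\eta$, and has none unless all its pairs are settled. By the expander fact, fewer than a $1/576$ fraction of the pairs are unsettled. By Markov's inequality, more than a $143/144$ fraction of the $a\in\mathcal A$ have more than $3/4$ of their positions settled.

Fix such an $a$. Since it has a settled position, $\sum_\sigma u_{a,\sigma}\ge1-\eta$. Add the missing mass at $\sigma=0$, and draw $\sigma,\sigma'$ independently from the resulting distribution. At each settled position, their codewords differ with probability at most $2\eta$. If $\sigma\ne\sigma'$, at least a quarter of all positions are settled positions at which the codewords differ. Hence $\Pr[\sigma\ne\sigma']\le8\eta$.

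Some atom therefore has probability at least $1-8\eta$, so some $u_{a,\sigma}\ge1-9\eta$. The last wall gives $D_{a,\sigma}\le36p^2\eta<1/100$.

Let $Q(a)=a^\top(Z-zz^\top)a$, so that $D_{a,x}=Q(a)+(a\cdot z-x)^2$. We have shown $Q(a)<1/100$. The wall $D_{a,x}$ with $x$ nearest to $a\cdot z$ gives $Q(a)\ge-1/400$. Thus $|Q|\le1/100$ on more than $143/144$ of $\mathcal A$, and (1) yields
$$\sum_iz_i(1-z_i)=\mathbb EQ\le(\mathbb EQ^2)^{1/2}\le1/50 .$$
Since $\min(z_i,1-z_i)\le2z_i(1-z_i)$, the nearest Boolean vector $z^*$ has $\|z-z^*\|_1\le1/25$. Every clause has a literal of value at least $1/3$ at $z$, and that literal is true in $z^*$. ∎

### B.3 The cache

Apply Lemmas 5 and 6. Let $\Lambda=\operatorname{poly}(m,b)$ bound the dimension of $\xi$, the numbers of walls and defects, the magnitudes of their coefficients and of the coordinates of $\xi^\circ$, and $1/\eta$. Choose the least $b$ with $2^b\ge m^2\Lambda^2$. Then $2^b=\operatorname{poly}(m)$. Set
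$$G=ms\ge m^3\Lambda^2 .$$

**Coordinates.** A *point* is a vector $(T,\xi,\lambda,\omega)$ with $T\in\mathbb R$, $\lambda\in\mathbb R^M$ and $\omega\in\mathbb R^R$, where $R$ is fixed below. Define the linear forms
$$\tau=\sum_g\lambda_g,\qquad h=\mu+\tau,\qquad\nu=T-h .$$
Add $\lambda_1,\dots,\lambda_M$ and $\nu$ to the walls. There are now $W\le3\Lambda$ walls.

**Sizes.** Let
$$n_0=2G+2W+M+N,\qquad RJ=(mn_0)^{\lceil1/\delta\rceil},\qquad n=n_0+2RJ .$$
The main version takes $J=1$, and the low-dimensional version takes $R=1$. In both, $mn_0\le n^\delta$ and $n=\operatorname{poly}(m)$. The dimension satisfies $d\le3\Lambda+R\le n$, and $d\le n^\delta$ when $R=1$.

**Queries.** A query $\mathbf q$ represents the point with $T=(1+1/n)q_1$ and remaining coordinates $n^3q_2,\dots,n^3q_d$. A linear form in the point therefore specifies a key.

**Entries.** Put
$$\alpha=\ln\frac{RJ}{mN},\qquad\gamma_0=\ln\frac{m^4G}{\Gamma},\qquad\gamma_1=\ln(mG),\qquad\theta=\nu\ln m-n^{10}h .$$
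The constants $\alpha,\gamma_0,\gamma_1$ lie in $[0,\ln n]$, and $\gamma_1-\gamma_0\ge16\ln m$. For a term $C_i$, let $\operatorname{miss}_i$ be the sum of $\mu-l$ over its literals $l$.

A *pair* with base score $a$ consists of an entry of value 0 and score $a$, and an entry of value 1 and score $a+\theta$. Any nonempty union of pairs outputs exactly $e^\theta/(1+e^\theta)$. The cache is as follows.

| Family | Entries | Score (base score for pairs) |
|---|---|---|
| Sinks | $G$ pairs | $0$ |
| Walls | one pair per wall $L$ | $-n^{30}L$ |
| Ballast | $J$ pairs per $j\in[R]$ | $n^2(R\omega_j-\sum_{j'}\omega_{j'})-\alpha\nu-n^7h$ |
| Detectors | one entry of value 1 per $g\in[M]$ | $\gamma_0\mu+\gamma_1\tau-n^2(Y_g+\tau-\lambda_g)$ |
| Selectors | one entry of value 0 per $i\in[N]$ | $n^2(\mu-\tau-2\operatorname{miss}_i)$ |

Set $k_0=2G+2W+M+s$, so that $k_0\le3ms$ and $k_0\le n^\delta$. We round the keys at the end. Below, *negligible* means at most $e^{-n/4}$.

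### B.4 Completeness

Suppose $\psi$ is true, and fix a cover of size $s$. Call $I$ *admissible* if:

* it contains all sinks, walls and detectors, and the selectors of the cover;
* it splits no ballast pair; and
* it contains at most $s+1$ selectors, or it contains all the ballast.

Admissible sets exist in every size from $k_0$ to $n$. To see this, add ballast pairs one at a time, using one extra selector to fix parity, and then add the remaining selectors. The full cache is admissible.

**Lemma 7.** *Every admissible $I$ has $\operatorname{err}_{\mathcal B}(I)=O(1/m)$.*

*Proof.* Fix $\mathbf q\in\mathcal B$. Let $A_{\rm pair}$, $A_{\rm det}$ and $A_{\rm sel}$ be the total masses of the pairs, detectors and selectors in $I$. The sinks give $A_{\rm pair}\ge G$. It suffices to show that one of the following conditions holds simultaneously for all admissible $I$.

* **(A)** $A_{\rm det}+A_{\rm sel}=O(A_{\rm pair}/m)$. Then $o_I$ is within $O(1/m)$ of $e^\theta/(1+e^\theta)$.
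* **(B)** $e^\theta=O(1/m)$ and $A_{\rm det}=O((G+A_{\rm sel})/m)$. Then $o_I=O(1/m)$.
* **(C)** Selectors and ballast have total mass $O(1)$. Then $o_I$ is within $O(1/G)$ of the output of the sinks, walls and detectors alone.

As forms in the point, $\theta$ and the scores of all non-wall entries have coefficients of magnitude at most $n^{11}$. On $\mathcal B$ these scores are therefore at most $n^{15}$. If some wall is below $-n^{-14}$, its pair has mass at least $e^{n^{16}}$, and (A) holds.

Otherwise, consider the point with $\xi=\xi^\circ$, all $\lambda_g=1$, $\nu=1$ and $\omega=0$. Its coordinates have magnitude at most $n$. Adding $n^{-14}$ times this point makes every wall nonnegative, and moves $\theta$ and every non-wall score by at most $1/n$. The estimates below do not use the mass of the wall pairs, so it suffices to prove them at the shifted point. There
$$\mu,\ \lambda_g,\ \nu,\ Y_g,\ \operatorname{miss}_i\ge0,\qquad h+\nu\le1+2/n,\qquad|\omega_j|\le n^3 .$$

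First suppose $h\le1/2$. Then $A_{\rm det}\le Me^{\gamma_1/2}\le\Lambda\sqrt{mG}\le G/m$.

*Case 1: $n^{10}h\le3\ln m$.* Each selector has mass at most $e^{n^2h}\le2$. If $I$ has at most $s+1$ selectors, then $A_{\rm sel}\le4G/m$. Otherwise $I$ contains all the ballast. The $\omega$-terms of the ballast scores sum to zero, so Jensen's inequality gives
$$A_{\rm pair}\ge RJe^{-\alpha\nu-n^7h}\ge mN/2,$$
while $A_{\rm sel}\le2N$. Either way (A) holds.

*Case 2: $n^{10}h>3\ln m$.* Since $\nu\le2$, we have $e^\theta\le1/m$, and (B) holds.

Now suppose $h>1/2$. Then $e^\theta$ is negligible. So is the ballast mass, because its base scores are at most $n^6-n^7/2$.

*Case 3: $\tau-\mu\ge1/4$.* Every selector has score at most $-n^2/4$, and (C) holds.

*Case 4: $\tau-\mu<1/4$ and $\tau\ge1/n$.* Here $\mu>1/8$. At most one $g$ has $\lambda_g>\tau/2$. The other detectors have score at most $2\ln n-n/2$, so their total mass is negligible. The exceptional detector has mass at most
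$$e^{\gamma_1h-(\gamma_1-\gamma_0)\mu}\le2mG\cdot m^{-2}.$$
Thus (B) holds.

*Case 5: $\tau<1/n$.* Here $\mu>1/3$. Detectors with $Y_g>\eta\mu$ have score at most $2\ln n-n^2/(3\Lambda)$, and hence negligible total mass. Every detector has mass at most $2e^{\gamma_0}=2m^4G/\Gamma$. If at most $\Gamma/m^5$ defects are at most $\eta\mu$, then $A_{\rm det}\le2G/m+1$, and (B) holds.

Otherwise, Lemma 6(3) gives a satisfying assignment $z^*$ close to $z/\mu$. It satisfies some term $C_i$ of the cover, so $\operatorname{miss}_i\le\mu/25$. This selector belongs to $I$ and has score at least $n^2(23\mu/25-\tau)\ge n^2/4$. Since $A_{\rm det}\le n^3$, (B) holds again. ∎

### B.5 Soundness with arbitrary weights

Every point used from now on has $T\in\{1,1-\kappa\}$, where $\kappa=n^{-8}$, and all other coordinates in $[0,1]$. Its query is within $\kappa+\sqrt d/n^3\le n^{-2}$ of the center of $\mathcal B^\circ$. All walls will be nonnegative at these points, so wall pairs have base score at most 0.

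Call a point of $\mathcal B^\circ$ *low* if $o\le1/m$ there, and *high* if $o\ge1-2/m$. Given $\mathbf w$, let $A_0$ and $A_1$ be the weighted masses of the entries of value 0 and 1. Say that $\mathbf w$ *passes* if
$$A_1<mA_0\ \text{ at every low point},\qquad A_1>A_0/m\ \text{ at every high point}.$$
If $\mathbf w$ does not pass, then $\operatorname{err}_{\mathcal B^\circ}(\mathbf w)\ge1-3/m$.

**Lemma 8.** *If $\psi$ is false and $\mathbf w$ passes, then more than $m^4s$ selectors have nonzero weight.*

*Proof.* Give each entry of value 0 a *reference score*: $0$ for sinks and walls, $-n^7$ for ballast, and $-n^2$ for selectors. Let $\Omega$ be the weighted mass of these entries at their reference scores. Let $w_g$ be the weight of detector $g$, and let $w_g'$ be the weight of the value-0 entry of the wall $\lambda_g$. Note that $\sum_gw_g'\le\Omega$.

*Step 1: probes.* Let $\mathbf p_g$ have $T=\lambda_g=1$ and all other coordinates zero. There $\theta=-n^{10}$. Every entry of value 0 has its reference score, except that of the wall $\lambda_g$, whose score is lower. Detector $g$ has score $\gamma_1$, and the other detectors have score $\gamma_1-n^2$.

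In the full cache, the value-1 mass is at least $mG$ and the value-0 mass is at most $2G$. So $\mathbf p_g$ is high. Under $\mathbf w$, we have $A_0\ge\Omega-w_g'$ at $\mathbf p_g$.

*Step 2: no other entry can replace a detector.* For $g\ne g'$, let $\mathbf p_{gg'}=(1-\kappa)(\mathbf p_g+\mathbf p_{g'})/2$. This point is low, since $e^\theta$ and the detector mass are negligible. Every value-0 score there is at most its reference score plus 1. Passing therefore gives
$$A_1<mA_0\le3m\Omega\quad\text{at every }\mathbf p_{gg'}.\tag{2}$$
In particular $\Omega>0$.

Take any entry of value 1 other than detector $g$. We claim that its score at one of these points exceeds its score at $\mathbf p_g$ by at least $n^2/2$.

* Detector $g'$ has score $(1-\kappa)(\gamma_1-n^2/2)\ge\gamma_1-n^2/2$ at $\mathbf p_{gg'}$, against $\gamma_1-n^2$ at $\mathbf p_g$.
* Suppose the entry belongs to a pair with reference score $a\le0$. Choose $g'\ne g''$ such that the pair is neither the wall $\lambda_{g'}$ nor the wall $\lambda_{g''}$. Its score at $\mathbf p_{g'g''}$ is $(1-\kappa)(a-n^{10})\ge a-n^{10}+n^2$. At $\mathbf p_g$ it is at most $a-n^{10}$.

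By (2), these entries have total weighted mass at most $3nm\Omega e^{-n^2/2}\le\Omega/(4m)$ at $\mathbf p_g$. Passing at $\mathbf p_g$ now gives
$$w_g\,mG\ge\frac{3\Omega/4-w_g'}{m}.$$
Summing over any set $H$ of $\Gamma$ detectors, we obtain
$$\sum_{g\in H}w_g\ge\frac{(3\Gamma/4-1)\Omega}{m^2G}\ge\frac{\Gamma\Omega}{2m^2G}.\tag{3}$$

*Step 3: an uncovered assignment.* Suppose at most $m^4s$ selectors have nonzero weight. By Lemma 5(2), some satisfying assignment satisfies a term, but no term whose selector has nonzero weight. Extend it to $\xi$ by Lemma 6(2), and set $T=1$, $\lambda=0$, $\omega=0$.

This point is low: some selector has score $n^2$, whereas every value-1 score is at most $\ln n$. Every value-0 entry of nonzero weight has at most its reference score, so $A_0\le\Omega$. The $\Gamma$ detectors with zero defect have score $\gamma_0$. By (3),
$$A_1\ge\frac{m^4G}{\Gamma}\cdot\frac{\Gamma\Omega}{2m^2G}=\frac{m^2\Omega}2\ge mA_0 .$$
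This contradicts passing. ∎

### B.6 Soundness without correction

**Lemma 9.** *Suppose $\psi$ is false and the indicator vector of $I$ passes. If $J=1$, then $|I|\ge n-n^\delta$. If $R=1$, then $|I|\ge n^{1-\delta}$.*

*Proof.* For $j\in[R]$, let $\mathbf b_j$ have $T=\omega_j=1$ and all other coordinates zero. There $\theta=\ln m$, and all selectors and detectors have score 0. Let $F$ be the value-0 mass of all pairs in the full cache. Jensen's inequality gives $F\ge RJe^{-\alpha}=mN$. The full cache has value-1 mass at least $mF$ and value-0 mass $F+N\le2F$. So $\mathbf b_j$ is high.

By Lemma 8, $I$ has $A_0>m^4s$ at $\mathbf b_j$. Passing requires $A_1>m^3s$. Ballast with index $j'\ne j$ has base score at most $-n^2$, and so has negligible mass. Together with the sinks, walls and detectors, it contributes at most
$$m(G+W)+M+1\le2m^2s$$
to $A_1$. The kept ballast with index $j$ must therefore contribute at least $m^2$ to $A_1$.

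If $R=1$, each value-1 ballast entry has mass $me^{-\alpha}=m^2N/J$. Hence $|I|\ge J/N\ge n/(3n_0)\ge n^{1-\delta}$.

If $J=1$, then $I$ contains the value-1 entry of every ballast pair. Modify $\mathbf b_j$ by setting $\lambda_1=\kappa$, so that $\theta=(1-\kappa)\ln m-n^2$. Since $R\ge4$, pair $j$ has base score at least $2n^2$, and its value-1 entry has score at least $n^2$. Every entry outside this pair has score at most 1. Since $e^\theta$ is negligible, the point is low.

If $I$ omitted the value-0 entry of pair $j$, it would have $A_1\ge e^{n^2}$ and $A_0\le3n$ there, and would not pass. So $I$ contains all $n-n_0\ge n-n^\delta$ ballast entries. ∎

### B.7 Completing the reduction

Replace each key coordinate by a multiple of $n^{-2}$ within distance $n^{-2}$ of it. The coordinates are polynomially bounded, so they now have $O(\log n)$ bits, and they can be computed in polynomial time. On $\mathcal B$, each score moves by at most $\sqrt d/n^2\le1/n$. Every $o_{\mathbf w}$ therefore moves by $O(1/n)$.

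Lemma 7 gives error $O(1/m)$ when $\psi$ is true. When $\psi$ is false, Lemma 9 gives error $1-O(1/m)$ for all sets below the stated sizes. Lemma 8 gives the same for all weight vectors with at most $m^4s$ nonzero coordinates.

Choose a constant $C_\delta$ with $n\le m^{C_\delta}$, and set $c=1/(2C_\delta)$. Then $n^{-c}\ge m^{-1/2}$, which absorbs the $O(1/m)$ terms, and $n^ck_0\le3m^{3/2}s\le m^4s$. This proves the hardness claims of Theorems 1 and 2. ∎

## C Membership

**Both problems are in $\Sigma_2^p$.** Let $\zeta=(\varepsilon'-\varepsilon)/100$. Let $S$ be a rational bound, of polynomial bit length, on the magnitude of all scores on $\mathcal Q$.

Given weights, scale the largest to 1 and delete those below $\zeta e^{-2S}/n$. Round the logarithms of the others to multiples of $\zeta$. These steps move the output by at most $4\zeta$ and leave a description of polynomial length. For DecodeEviction they are unnecessary.

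Given a query in $\mathcal Q$, round its offset from the center toward zero, onto a sufficiently fine grid with polynomially many bits per coordinate. The result stays in $\mathcal Q$, and each score moves by at most $\zeta$.

At a grid query, the outputs can be computed to within $\zeta$ in polynomial time. Subtract the largest exponent, discard terms that are much smaller than $\zeta/n$, and evaluate the rest by Taylor series.

Now guess the set or the rounded weights, and check that the computed error is below $(\varepsilon+\varepsilon')/2$ at every grid query. The approximations total less than $20\zeta$, so this decides the promise problem. For a given $\mathbf w$, the universal check alone is a coNP test that separates error at most $\varepsilon$ from error at least $\varepsilon'$. ∎

**Proof of Proposition 4.** Fix a rational $\Delta\in[\ln4n,\ln5n]$. For a set $I$ and entries $i\in[n]$, $j\in I$ with $v_i\ne v_j$, let $P_{ij}$ be the polyhedron of queries satisfying
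$$(\mathbf k_i-\mathbf k_l)\cdot\mathbf q\ge\Delta\quad(l\in[n],\ v_l\ne v_i),\qquad(\mathbf k_j-\mathbf k_l)\cdot\mathbf q\ge\Delta\quad(l\in I,\ v_l\ne v_j).$$
On $P_{ij}$, the output $o$ is within $1/5$ of $v_i$, and $o_I$ is within $1/5$ of $v_j$. So if $\operatorname{err}_{\mathcal Q}(I)\le1/2$, every $P_{ij}$ misses $\mathcal Q$.

Conversely, suppose the error is at least $1-1/(10n^2)$. By compactness it is attained at some $\mathbf q\in\mathcal Q$. There $o$ is within $1/(10n^2)$ of one binary value $v$, and $o_I$ is within $1/(10n^2)$ of $1-v$. The heaviest entry $i$ of value $v$ then has at least $9n\ge e^\Delta$ times the total mass of value $1-v$. The same argument inside $I$ gives an entry $j$ of value $1-v$, and $\mathbf q\in P_{ij}$.

The verifier guesses $I$ and accepts if every $P_{ij}$ misses $\mathcal Q$. Each of these at most $n^2$ tests minimizes the squared distance to the center of $\mathcal Q$ over a rational polyhedron. Such convex quadratic programs are solvable exactly in polynomial time [17]. ∎

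## D Limitations

These are worst-case results for one attention head. The dimension and the key norms grow polynomially with $n$, and the small radius of $\mathcal B^\circ$ relies on those large norms. The theorems do not address fixed dimension, bounded scores, error averaged over a query distribution, or the caches produced by trained models.

With correction, we prove a size gap of $n^c$ for a small constant $c$, and we do not know whether it can be raised to $n^{1-\delta}$. Our lower bounds allow arbitrary nonnegative weights on the original entries, but do not cover compaction methods that create new keys or values.
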